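# Inference from Elicited Comparisons over Repeated Insertion Models Is Hard on Average If and Only If One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

The Repeated Insertion Model (RIM) is a standard family of distributions over rankings. Its known intractability concerns worst-case evidence. We study approximate inference on evidence that the model itself generates, with all computation measured by non-uniform circuits. For comparisons chosen by an efficient adaptive questioner, we prove that this task is hard if and only if one-way functions exist. Hardness persists when every insertion probability is within a factor $1\pm m^{-c}$ of uniform, for $m$ items and some $c>0$. In the hard instances the evidence determines one further comparison with probability $1-o(1)$, yet no efficient algorithm predicts it with probability above $1/2+o(1)$.

For comparisons fixed in advance and unrestricted insertion probabilities, hardness is equivalent to the existence of logspace one-way functions. It then holds for the ranking of a fixed subset of the items, and learning from such rankings is hard as well. Assuming an exponentially secure local pseudorandom generator, prediction at cover width $w$ requires size $m^{\Omega(w/\log w)}$, which nearly matches the known exact algorithm.

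## Introduction

A statistical model of rankings is used by conditioning it on what a user has said and predicting what the user will say next. The Repeated Insertion Model (Doignon, Pekeč, and Regenwetter 2004) builds a ranking by inserting items at independent random positions. It contains the Mallows model (Mallows 1957) and underlies probabilistic preference databases (Kenig et al. 2017). Observed comparisons form a partially ordered set (poset), and the basic inference task is to compute its probability.

Exact computation is #P-hard already for the uniform model, where it amounts to counting linear extensions (Brightwell and Winkler 1991). Kenig et al. (2018) gave an exact algorithm, RIMDP, that takes time $O(m^{w+2})$ for $m$ items and a poset of *cover width* $w$. Beyond such tractable cases, practice relies on sampling (Lu and Boutilier 2014; Ping, Stoyanovich, and Kimelfeld 2020).

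There are two reasons to hope that some sampling method works for RIM in general. First, the uniform model admits polynomial-time approximate counting and sampling for every poset (Dyer, Frieze, and Kannan 1991; Bubley and Dyer 1999), and sampling extends to certain weighted variants (Leake, Lindberg, and Oveis Gharan 2025). Second, the published hardness results, to our knowledge, all use evidence picked by an adversary. They do not address the typical answers of a user who follows the model.

We show that inference over RIM on typical evidence is as hard as Bayesian inference for arbitrary circuits. The reason is that insertions act on absolute positions. Items that are never compared shift the observed items by amounts that depend on where those items stand. With suitable insertion probabilities, the gaps between observed items carry out a computation and reveal only its result.

**Contributions.** (1) We encode every Boolean circuit in an almost uniform RIM with an adaptive questioner (Theorem 1). Hence average-case hardness is equivalent to the existence of one-way functions (Theorem 2). (2) With unrestricted insertion probabilities, we encode every local function in the ranking of a fixed subset (Theorem 3). Hence non-adaptive hardness is equivalent to the existence of logspace one-way functions (Theorem 4). (3) Given an exponentially secure local generator, the exponent of RIMDP is optimal up to a factor $O(\log w)$, even for prediction on typical evidence (Theorem 5). (4) Given logspace one-way functions, RIM cannot be learned efficiently from rankings of a subset (Theorem 6).

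The converse directions of both equivalences apply a theorem of Impagliazzo and Luby (1989). Our evaluation of gates adapts the circuit randomization of Beaver (1991), and the learning argument follows Kearns et al. (1994). The new part is the two simulations by repeated insertion.

## Preliminaries

**The Repeated Insertion Model.** The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ inserts the items $\sigma_1,\dots,\sigma_m$, in this order, into an initially empty list. Item $\sigma_i$ goes to position $k\in\{1,\dots,i\}$ with probability $\Pi(i,k)$, independently of the other insertions. We use one rule throughout:

$$\text{an insertion at position } k \text{ moves an item from position } a \text{ to } a+\mathbb 1[k\le a]. \tag{1}$$

The new item precedes the old one exactly when $k\le a$, and their order never changes afterwards. The model is *$\eta$-uniform* if $|i\,\Pi(i,k)-1|\le\eta$ for all $i$ and $k$.

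For a poset $\succ$ and an index $i$, count the items among $\sigma_1,\dots,\sigma_i$ that are comparable to some $\sigma_k$, $k>i$, with none of $\sigma_1,\dots,\sigma_i$ strictly between the two. The *cover width* of $\succ$ is the maximum of this count over $i$.

**Inference on typical evidence.** A *questioner* is a deterministic procedure that asks questions of the form "does $a$ precede $a'$?" It ends by naming one more question, the *target*, whose answer it does not receive. An *experiment* consists of a questioner and a RIM with rational probabilities. The questions are answered according to a ranking $\boldsymbol\tau$ drawn from the model.

The transcript $e$ of questions and answers generates a poset $\succ_e$. A ranking produces $e$ exactly when it is compatible with $\succ_e$. So the probability of $e$ is the marginal $\Pr(\succ_e\mid\boldsymbol\sigma,\Pi)$, and the *posterior* is the model conditioned on $\succ_e$.

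An experiment is *non-adaptive* if its questions and target are fixed in advance. It is a *subranking experiment* if, in addition, the questions are all pairs from a set $V$. The evidence is then the restriction $\boldsymbol\tau|_V$.

We consider families of experiments indexed by $n$, in which the model and the circuit of the questioner have size polynomial in $n$. An *efficient* algorithm is a family of randomized circuits of polynomial size. *Distance* means total variation distance. Samplers may draw uniform integers; replacing these by random bits adds an exponentially small error.

**Definition 1.** A family of experiments is *hard* if some function of $e$ equals the answer to the target with probability $1-o(1)$, and no efficient algorithm that is given $e$ does better than the following:

- It predicts the answer to the target with probability at most $1/2+o(1)$.
- It samples a ranking whose law has expected distance at least $1/2-o(1)$ from the posterior.
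- It estimates $\Pr(\succ_e\mid\boldsymbol\sigma,\Pi)$ within a factor $2^{n/3}$ with probability at most $1/2+o(1)$.

The family is *weakly hard* if there is a constant $a$ such that every efficient sampler has expected distance at least $n^{-a}$ from the posterior, for all large $n$.

Every hard family is weakly hard.

**Cryptography.** A family of functions with polynomial-size circuits is *one-way* if efficient algorithms invert it on a uniform input with negligible probability. It is a *pseudorandom generator* if its output is longer than its input and efficient algorithms distinguish the output from uniform with negligible advantage. The difference of the two lengths is the *stretch*. A family is *logspace* if each output bit has a polynomial-size branching program, and *local* if each output bit depends on $O(1)$ input bits. We use four known results, in their non-uniform versions.

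- **(F1)** One-way functions yield pseudorandom generators of stretch $n$ (Håstad et al. 1999) and pseudorandom functions (Goldreich, Goldwasser, and Micali 1986).
- **(F2)** Logspace one-way functions yield local pseudorandom generators (Applebaum, Ishai, and Kushilevitz 2006a; Haitner, Reingold, and Vadhan 2013). Taking $n$ independent copies gives stretch at least $n$.
- **(F3)** Let $f$ have polynomial-size circuits and let $x$ be uniform. Suppose there is a constant $a$ such that, for every efficient $A$ and all large $n$, the pairs $(x,f(x))$ and $(A(f(x)),f(x))$ have distance at least $n^{-a}$. Then one-way functions exist (Impagliazzo and Luby 1989). The construction appends a random linear hash of $x$ to $f(x)$ and repeats this in parallel, so it is logspace when $f$ is.
- **(F4)** If local pseudorandom generators exist, then every $f$ with polynomial-size circuits has a local *randomized encoding* $\hat f(v,\omega)$. This means that $f(v)$ is efficiently recoverable from $\hat f(v,\omega)$, and that an efficient simulator, given only $f(v)$, produces an output computationally indistinguishable from $\hat f(v,\omega)$, for every $v$ and uniform $\omega$ (Applebaum, Ishai, and Kushilevitz 2006b).

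**Encoding a circuit.** Both of our constructions produce experiments of the following kind.

**Definition 2.** Let $C$ be a circuit that maps $x$ to a string $y$ and a bit $b$. An experiment *$\varepsilon$-encodes* $C$ if its transcript and the answer to its target are jointly within distance $\varepsilon$ of
$$(\mathrm{Enc}(y,\rho),\,b).$$
Here $x$ is uniform, $\rho$ is independent of $x$, and $\mathrm{Enc}$ is injective. Computing and inverting $\mathrm{Enc}$, sampling $\rho$, and evaluating the probability of a value of $\rho$ must take time polynomial in the size of the experiment.

For a generator $G$, let $C_G$ be the circuit that maps $(b,z,u)$ to $(y,b)$, where $y=G(z)$ if $b=1$ and $y=u$ if $b=0$. The string $u$ has the length of $G(z)$.

**Lemma 1.** *Let $G$ be a pseudorandom generator of stretch at least $n$. A family of experiments that $o(1)$-encodes $C_G$ is hard.*

*Proof.* Except with probability $2^{-n}$, the bit $b$ indicates whether $y$ lies in the image of $G$. So a function of $e$ gives the answer to the target with probability $1-o(1)$. A predictor composed with $\mathrm{Enc}$ is a distinguisher for $G$, so it succeeds with probability at most $1/2+o(1)$.

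On the target, a true posterior sample agrees with that function of $e$ with probability $1-o(1)$. A sampler at expected distance $\alpha$ therefore predicts the answer with probability at least $1-\alpha-o(1)$. Hence $\alpha\ge1/2-o(1)$.

If two laws have distance $\varepsilon$, then a sample from the first has the same probability under both, up to a factor 2, except with probability $3\varepsilon$. So, except with probability $o(1)$, an estimate of $\Pr(e)$ within a factor $2^{n/3}$, divided by $\Pr(\rho)$, estimates $\Pr(y)$ within a factor $2^{n/3+1}$. If the seed has $k$ bits, then $\Pr(y)\ge2^{-k-1}$ on the image of $G$ and $\Pr(y)\le2^{-k-n-1}$ off it. For large $n$ the estimate separates these cases and so predicts $b$. ∎

## Almost Uniform Models

This section proves two theorems.

**Theorem 1 (Universality).** *Given a circuit $C$ and $\varepsilon,\eta\in(0,1)$, one can construct, in time polynomial in $|C|$, $1/\varepsilon$ and $1/\eta$, an adaptive experiment with an $\eta$-uniform model that $\varepsilon$-encodes $C$.*

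**Theorem 2.** *With adaptive questioners allowed, the following are equivalent.*

1. *One-way functions exist.*
2. *For some $c>0$, there is a hard family of experiments whose models are $m^{-c}$-uniform.*
3. *There is a weakly hard family of experiments.*

### Storing Sums in Gaps

Let $\kappa$ be a sufficiently large even integer, and let $R,M,K\le\kappa$. Consider variables $X=(X_1,\dots,X_R)$ with values in $\{0,\dots,K-1\}$. A *register* is a sum
$$S_j=\sum_{r=1}^R f_{jr}(X_r),\qquad 1\le j\le M,$$
where the given functions $f_{jr}$ take values in $\{0,\dots,\kappa\}$.

**Lemma 2.** *In time polynomial in $\kappa$ one can construct a $(1/\kappa)$-uniform RIM and a procedure that asks preliminary questions, with answers $\rho_0$. There is a random vector $X$ on the same probability space such that:*

- *(a) The pair $(X,\rho_0)$ is within distance $O(1/\kappa)$ of a uniform $X$ and an independent $\rho_0^*$. The law of $\rho_0^*$ can be sampled and evaluated in polynomial time.*
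- *(b) From $\rho_0$ one can compute a question for each $j\le M$ and each integer $1\le\theta\le\kappa^2$. With probability $1-O(1/\kappa)$, every one of these questions has the answer $\mathbb 1[S_j\ge\theta]$.*

The proof uses a separation of scales. When a list of length $P$ grows by uniform insertions, a cluster of width about $\sqrt P$ in its middle fluctuates as a whole by about $\sqrt P$ positions. The gaps inside it fluctuate by only about $P^{1/4}$. The common fluctuation supplies the variables, and a small bias in the insertions copies them into the gaps.

*Proof.* Put
$$s=\kappa^{60},\qquad P=s^2,\qquad \lambda=\kappa^{-4},\qquad \delta=\kappa^{-6},\qquad \gamma=\kappa^{-23}.$$

*The model.* We first insert $P-1$ *initial* items. Then, for $r=1,\dots,R$, we insert a *mixing phase* of $P/\kappa^2$ items followed by an *active phase* of $P/\kappa^{14}$ items. These phases contain fewer than $P$ items in total. Last, we insert $P$ *rulers*. Only the active phases will be non-uniform.

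For each $r$ define $F_r:\mathbb R\to[0,\kappa]$ by setting
$$F_r(10\kappa j+u)=f_{jr}(\lfloor u/\lambda\rfloor\bmod K)\tag{2}$$
whenever $1\le j\le M$, $|u|\le2\kappa$ and $\operatorname{dist}(u,\lambda\mathbb Z)\ge\delta$. Let $F_r$ vanish outside $(7\kappa,\,10\kappa M+3\kappa)$, and interpolate linearly elsewhere. Then $F_r$ is $\kappa^7$-Lipschitz.

If $\sigma_i$ belongs to active phase $r$, let
$$\psi_i(q)=\frac{i+1}{sP\kappa^9}\,F_r\big(s(q-\tfrac12)\big).$$
Otherwise let $\psi_i=0$. Define
$$\Pi(i,k)=\frac1i+\psi_i\Big(\frac ki\Big)-\psi_i\Big(\frac{k-1}i\Big).$$
In the active phases $i+1\le2P$. So $\psi_i$ is $(1/\kappa)$-Lipschitz, satisfies $0\le\psi_i\le1/s$, and vanishes at 0 and 1. Thus $\Pi$ is a $(1/\kappa)$-uniform insertion function.

*The anchor and the markers.* Once the initial items are inserted, call the item at position $P/2$ the *anchor* and the item at position $P/2+10\kappa js$ *marker $j$*.

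For $i\ge P$, generate the position of $\sigma_i$ by inverting its distribution function at an independent uniform $U_i\in(0,1)$. If an item has position $iq$ just before step $i$, call $q$ its *relative position*. By (1), the item moves exactly when $U_i\le q+\psi_i(q)$. If $\xi$ is the indicator of a move, then $q$ changes by
$$\frac{\xi-q}{i+1}.\tag{3}$$

Let $q_j(i)$ be the relative position of marker $j$. Let $q_0(i)$ be that of an *ideal anchor*, which starts at $q_0(P)=1/2$ and moves exactly when $U_i\le q_0(i)$. Put $W(i)=s(q_0(i)-\frac12)$, and let $W_r$ be its value at the start of active phase $r$.

By (3), $W$ is a martingale with increments of size at most $P^{-1/2}$. Doob's inequality gives the following, except with probability $\kappa^{-2}+R\kappa^{-14}/\delta^2=O(1/\kappa)$:

- (i) $|W|\le\kappa$ until the rulers start.
- (ii) $|W-W_r|\le\delta$ throughout active phase $r$, for every $r$.

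Under (i) we always have $\psi_i(q_0(i))=0$, so the anchor coincides with the ideal anchor.

*The variables.* Define $X_r=\lfloor W_r/\lambda\rfloor\bmod K$. The ideal anchor is a Pólya urn. Its moves are therefore independent Bernoulli($\Theta$) variables, conditional on some $\Theta\sim\mathrm{Beta}(P/2,P/2)$. Except with probability $O(1/P)$ we have $\Theta\in[1/4,3/4]$.

Fix such a $\Theta$ and the moves before mixing phase $r$. Then $W_r$ is a constant plus $hB$, where $B\sim\mathrm{Bin}(P/\kappa^2,\Theta)$ and $h\in[1/(2s),1/s]$ is fixed. The law of $B$ is unimodal with largest atom $O(\kappa/s)$, so a shift by an integer $a\ge 0$ changes it by distance $O(a\kappa/s)$. Adding to $B$ an independent uniform integer from $[0,\lceil K\lambda/h\rceil)$ thus changes its law by $O(\kappa K\lambda)=O(\kappa^{-2})$.

Given $B$, the modified $W_r$ is uniform on points of spacing $h$ that go once around the circle $\mathbb R/K\lambda\mathbb Z$. On that circle, the probability of a union of at most $K$ arcs is its relative length up to an error $O(h/\lambda)$.

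So the conditional law of $X_r$ is within $O(\kappa^{-2})$ of uniform. Also, $W_r$ is within $3\delta$ of $\lambda\mathbb Z$ with probability $6\delta/\lambda+O(\kappa^{-2})=O(\kappa^{-2})$. Summing over $r$ shows that $X$, given $\Theta$, is within $O(1/\kappa)$ of uniform. It also shows that, except with probability $O(1/\kappa)$:

- (iii) $\operatorname{dist}(W_r,\lambda\mathbb Z)\ge3\delta$ for every $r$.

*The gaps.* Let $\Delta_j(i)=s(q_j(i)-q_0(i))-10\kappa j$, which starts at 0. By (3), its conditional expected increment is $s\psi_i(q_j(i))/(i+1)$. This drift is zero outside the active phases, and in active phase $r$ it equals
$$\frac{F_r(10\kappa j+W(i)+\Delta_j(i))}{P\kappa^9}.\tag{4}$$
The accumulated drift always lies in $[0,\kappa^2\gamma]$.

Since $\psi_i\ge0$, induction shows that marker $j$ moves whenever the ideal anchor does. The difference of their move indicators is therefore a Bernoulli variable. Its conditional mean is $q_j-q_0+\psi_i(q_j)$, which has expectation at most $12\kappa^2/s$. Up to the start of the rulers, the martingale part of $\Delta_j$ thus has variance at most
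$$P\cdot(s/P)^2\cdot12\kappa^2/s=12\kappa^2/s.$$
By Doob's inequality, except with probability $O(\kappa^{49}/s)$:

- (iv) For every $j$, the martingale part of $\Delta_j$ stays within $\gamma/10$ of zero until the rulers start.

Assume (i)–(iv). Then $|\Delta_j|\le\delta$. In active phase $r$, the point $u=W(i)+\Delta_j(i)$ satisfies $|u|\le2\kappa$ and $|u-W_r|\le2\delta$. By (iii) and (2), the numerator of (4) equals $f_{jr}(X_r)$, so the phase contributes drift $\gamma f_{jr}(X_r)$. When the rulers start, we therefore have
$$|\Delta_j-\gamma S_j|\le\gamma/10.$$

*The questions.* Let $N_j$ count the rulers that land between the anchor and marker $j$. Given the past, this counts successes in $P$ draws from a Pólya urn that starts with at least $P$ balls. Its mean is $s(10\kappa j+\Delta_j)$, and its variance is at most twice its mean. By Chebyshev's inequality, except with probability $O(\kappa^{49}/s)$,
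$$|N_j-s(10\kappa j+\gamma S_j)|\le s\gamma/5\qquad\text{for every }j.\tag{5}$$

The preliminary questions compare all pairs of initial items, which identifies the anchor and the markers. They then compare all pairs among the anchor and the rulers.

For $j$ and $\theta$, let $k=s(10\kappa j+\gamma(\theta-\frac12))$, an integer less than $P/8$. The question for $(j,\theta)$ asks whether the $k$th ruler after the anchor precedes marker $j$. If that ruler exists, then (5) shows that the answer is $\mathbb 1[S_j\ge\theta]$. If it does not, we use an arbitrary question.

*Independence.* The answers $\rho_0$ amount to the order of the initial items, the order of the rulers, and the number $A$ of rulers before the anchor. Uniform insertions make all orders and all placements of the rulers equally likely. So the two orders are uniform, independent of each other, and independent of $(X,A)$.

Under (i), $A$ is the number of moves of the ideal anchor during the last $P$ steps. Given $\Theta$, this number has law $\mathrm{Bin}(P,\Theta)$ and is independent of $X$. Hence $(X,A)$ is within $O(1/\kappa)$ of a uniform vector and an independent beta-binomial count.

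That count is at most $7P/8$ except with probability $O(1/P)$. In that case all the required rulers exist, which completes (b). For (a), let $\rho_0^*$ consist of two uniform orders and the beta-binomial count conditioned on being at most $7P/8$. ∎

### Evaluating a Circuit

*Proof of Theorem 1.* Assume that $C$ consists of NAND gates, and let $K\ge4|C|/\varepsilon$ be a multiple of 4. We use the following variables.

- Each input node $v$ has a variable $X_v$. The input bit is $X_v\bmod2$, and this function is the only *candidate* of $v$.
- Each gate $v$ has a variable $X_v$ with lowest two bits $A_v$ and $B_v$. Its four *candidates* are the functions
$$\varphi_{v,\alpha,\beta}(X_v)=\mathrm{NAND}(\alpha\oplus A_v,\ \beta\oplus B_v),\qquad\alpha,\beta\in\{0,1\}.$$
- Each gate $v$ also has two *pads* $X'_v$ and $X''_v$.

Every candidate is a register. For a gate $v$ with arguments $u$ and $u'$, we add the registers
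$$\varphi(X_u)+A_v+2X'_v\qquad\text{and}\qquad\varphi'(X_{u'})+B_v+2X''_v\tag{6}$$
for all candidates $\varphi$ of $u$ and $\varphi'$ of $u'$. Apply Lemma 2 with a polynomially large $\kappa\ge1/\eta$ that makes its total error at most $\varepsilon/2$. The questioner *reads* a register by asking all of its threshold questions.

The questioner visits the gates in topological order. It maintains, for every input and every visited gate, a candidate that equals the value of that node in $C$. At gate $v$ it reads the two registers (6) for the maintained candidates of $u$ and $u'$. Their parities are
$$\alpha=\mathrm{val}(u)\oplus A_v,\qquad\beta=\mathrm{val}(u')\oplus B_v.$$
So $\varphi_{v,\alpha,\beta}(X_v)=\mathrm{val}(v)$, and this becomes the maintained candidate of $v$. At the end, the questioner reads the maintained candidates of the nodes that output $y$. Its target asks whether the maintained candidate of the node that outputs $b$ is at least 1.

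Suppose that $X$ is uniform. Given the input $x$, all the parities are independent and uniform, because the bits $A_v$ and $B_v$ are. Each reading of (6) equals its parity plus $2(\text{pad}+\text{carry})$, where the carry is 0 or 1 and does not depend on any pad. Dropping a carry changes the joint law by at most $1/K$.

Thus, up to distance $2|C|/K\le\varepsilon/2$, the readings of (6) are uniform on $\{0,\dots,2K-1\}$, independent of each other and of $x$. Let $\rho$ consist of $\rho_0^*$ and such uniform readings. Let $\mathrm{Enc}(y,\rho)$ be the transcript that these values and $y$ produce. This satisfies Definition 2. ∎

*Proof of Theorem 2.* For (1)⇒(2), take $G$ from (F1), apply Theorem 1 to $C_G$ with $\varepsilon=\eta=1/n$, and use Lemma 1. Since $m$ is polynomial in $n$, we have $\eta\le m^{-c}$ for some $c>0$. The implication (2)⇒(3) is immediate.

For (3)⇒(1), generate a ranking from polynomially many uniform bits $x$, to within distance $2^{-n}$ of the model. Let $f(x)$ be its transcript. An algorithm that samples preimages of $f$ gives a posterior sampler with error larger by at most $O(2^{-n})$. So weak hardness gives the hypothesis of (F3). ∎

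## Rankings of a Fixed Subset

We now remove adaptivity and allow insertion probabilities that are far from uniform.

**Theorem 3.** *Let $g=(g_1,\dots,g_\ell)$, where $g_j:\{0,1\}^n\to\{0,\dots,Q-1\}$ is given by a table over a set $I_j$ of $d\ge1$ coordinates. Let $t\ge1$ be an integer, let $p\in(0,1)$, and put*
$$H=\big\lceil(t+1)^d(1+nt/d)^{d+1}\big\rceil.$$
*In time $(\ell QH/p)^{O(1)}$ one can construct a set $V$ and a RIM in which every insertion is deterministic or a fair choice between two positions, such that:*

1. *The ranking $\boldsymbol\tau$ determines a uniform $x\in\{0,1\}^n$ and a vector $Y$ with $\boldsymbol\tau|_V=\mathrm{Enc}(g(x),Y)$. The map $\mathrm{Enc}$ is injective, and it can be computed and inverted in time polynomial in $m$.*
2. *The pair $(x,Y)$ is within distance $np^t$ of $(x,\rho)$, where $\rho$ is independent of $x$ and can be sampled in time polynomial in $m$.*
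3. *The objects $\boldsymbol\sigma$, $V$, $\mathrm{Enc}$ and the law of $\rho$ do not depend on the entries of the tables.*
4. *If $t=1$, then $\rho$ consists of independent binomials, and each $x_i$ is the answer to a fixed comparison. The poset $\boldsymbol\tau|_V$ has cover width at most $2\ell+1$, with or without one such comparison added.*

**Example 1.** Suppose that two items both stand at distance $z=2x_1+x_2$ from their starting points. Further insertions can apply any strictly increasing function to each distance. Send the values $0,1,2,3$ to $0,2,4,6$ for the first item and to $0,3,5,6$ for the second. The difference is now $x_1\oplus x_2$. A large common random shift preserves this difference and nearly hides everything else.

*Proof of Theorem 3.* *Lanes.* The items of $V$ will lie in $2\ell$ lanes. Lane $r$ has an *origin* $o_r$, which is a deterministic function of time. The *offset* of an item in lane $r$ is its position minus $o_r$. Start with $2\ell D$ deterministically inserted padding items and with $o_r=(r-1)D+1$ for $1\le r\le2\ell+1$. Every later item executes one of two instructions.

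- $\mathrm{Push}(r,u)$, for $u\ge0$, inserts at $o_r+u$. It then increments the origins with index greater than $r$.
- $\mathrm{Coin}(r,r')$, for $r\le r'$, inserts at $o_r$ (heads) or at $o_{r'+1}$ (tails), with equal probability. It then increments the origins with index greater than $r'$.

Take $D$ larger than the number of instructions plus the largest $u$ used. All insertions are legal, because $o_{2\ell+1}$ always equals the length of the list plus one. Consecutive origins stay at least $D$ apart and offsets stay below $D$, so no item of $V$ leaves its lane.

By (1), $\mathrm{Push}(r,u)$ increments exactly the offsets in lane $r$ that are at least $u$. On heads, $\mathrm{Coin}(r,r')$ increments all offsets in lanes $r,\dots,r'$. No other offset changes.

Begin by inserting a *marker* into each lane $r$ with $\mathrm{Push}(r,0)$.

*Increasing maps.* Suppose a marker has offset $z\in\{0,\dots,Z\}$, and let $f:\{0,\dots,Z\}\to\mathbb Z_{\ge0}$ be strictly increasing. Put $f(-1)=-1$. For $u=Z,Z-1,\dots,0$, execute $\mathrm{Push}(r,u)$ exactly $f(u)-f(u-1)-1$ times. The pushes with $u>z$ come first and do not move the marker, and all the others do. The offset becomes $f(z)$, at a cost of $f(Z)-Z$ instructions.

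*Recording the input.* Execute $\mathrm{Coin}(1,2\ell)$ a total of $nt$ times, with outcomes $\xi_1,\dots,\xi_{nt}$, where 1 means heads. Group these coins into $n$ consecutive *bundles* of size $t$, and let $x_i$ be the parity of bundle $i$.

For each $j$, cut the sequence of coins into intervals: the $d$ bundles indexed by $I_j$, and the at most $d+1$ runs that remain. Just before each interval $J$, multiply the offsets of the markers in lanes $2j-1$ and $2j$ by $|J|+1$.

Both markers end with the same offset $z_j$. It is the mixed-radix number whose digits count the heads in the intervals. It ranges over $\{0,\dots,H_j-1\}$, where $H_j=\prod_J(|J|+1)$, and the inequality of arithmetic and geometric means gives $H_j\le H$. Moreover, $z_j$ is a linear combination of the $\xi_c$ with coefficients in $\{1,\dots,H\}$.

The digits determine $x_i$ for $i\in I_j$. So $g_j(x)=h_j(z_j)$ for a known function $h_j$ with values in $\{0,\dots,Q-1\}$.

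*Computing and hiding.* Put $h_j(H_j)=0$. On the domain $\{0,\dots,H_j\}$, apply $z\mapsto Qz$ in lane $2j-1$ and $z\mapsto Qz+h_j(z)$ in lane $2j$. Both maps are strictly increasing, and their cost does not depend on $h_j$.

Next execute $\mathrm{Coin}(2j-1,2j)$ a total of $ntL$ times, where $L=\lceil(\ell QH/p)^2\rceil$. If $B_j$ counts the heads, the two offsets are now
$$Y_j=Qz_j+B_j\qquad\text{and}\qquad Y_j+g_j(x).$$

*Reading.* Let $Z=QH+ntL$. For $r=2\ell,\dots,1$ and, within each lane, for $u=Z,\dots,1$, insert a *ruler* with $\mathrm{Push}(r,u)$. Let $V$ consist of the markers and the rulers.

Each ruler precedes all rulers inserted before it. A marker whose offset was $z$ ends up after exactly $z$ rulers of its lane. So $\boldsymbol\tau|_V$ and $(g(x),Y)$ determine each other, which proves (1). The bound on the size follows because $nt\le H$.

*Independence.* Split each $B_j$ into independent $\mathrm{Bin}(L,\frac12)$ variables $B_{jc}$, one for each input coin $c$. Then
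$$Y=\sum_c\Lambda_c,\qquad\Lambda_c=(a_{jc}\xi_c+B_{jc})_{j\le\ell},$$
for fixed integers $0\le a_{jc}\le QH$.

Let $\nu_{c,0}$ and $\nu_{c,1}$ be the laws of $\Lambda_c$ given $\xi_c=0$ and $\xi_c=1$. A shift by $a$ changes $\mathrm{Bin}(L,\frac12)$ by distance at most $a/\sqrt L$. So these two laws have distance at most $p$.

Now consider the joint law of the $\Lambda_c$ in one bundle, given even parity and given odd parity. The difference of these two laws is
$$2^{1-t}\bigotimes_c(\nu_{c,0}-\nu_{c,1}),$$
so their distance is at most $p^t$. The bundles are independent given $x$. Hence, for every $x$, the law of $Y$ is within $np^t$ of its law given $x=0$. Let $\rho$ have the latter law. This proves (2), and (3) is clear from the construction.

Finally, let $t=1$. Then $\rho$ has the law of $(B_j)_j$, and $x_i=1$ exactly when the $i$th input coin precedes the marker of lane 1. The rulers are inserted in the reverse of their final order. So at any time only the markers and the most recent ruler can count toward the cover width. An added input coin is related to later items only through the marker of lane 1, so it never counts. This proves (4). ∎

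### Hardness of Inference

**Theorem 4.** *The following are equivalent.*

1. *Logspace one-way functions exist.*
2. *There is a hard family of subranking experiments.*
3. *There is a weakly hard family of non-adaptive experiments.*

*Proof.* For (1)⇒(2), take a local $G$ from (F2). The map from the $k$ input bits of $C_G$ to $y$ is then local. Apply Theorem 3 to this map with $Q=2$, $t=1$ and $p=1/(nk)$. Let the target be the comparison that gives the input bit $b$. The resulting experiment has polynomial size and $(1/n)$-encodes $C_G$, so Lemma 1 applies. The implication (2)⇒(3) is immediate.

For (3)⇒(1), define $f$ as in the proof of Theorem 2. Choose each insertion position by comparing a separate block of random bits with fixed cumulative probabilities. To answer a fixed question, track the position of the earlier item by (1) until the later item is inserted. This is a polynomial-size branching program. So $f$ is logspace, and (F3) applies. ∎

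### Cover Width

The next result assumes an *exponentially secure local generator*. This is a local family $G:\{0,1\}^n\to\{0,1\}^{2n}$ for which, for some $\delta>0$, circuits of size $2^{\delta n}$ distinguish the output from uniform with advantage $o(1)$. Goldreich (2000) and Applebaum (2017) give candidate constructions.

**Theorem 5.** *Assume an exponentially secure local generator. There is $c>0$ such that, for every sufficiently large fixed $w$, there is a sequence of subranking experiments with $m\to\infty$ and the following properties.*

- *The evidence has cover width at most $w$, also with the target comparison added.*
- *The evidence determines the answer to the target with probability $1-o(1)$.*
- *Circuits of size $m^{cw/\log w}$ predict that answer with probability at most $1/2+o(1)$.*

On these instances, two runs of RIMDP compute the posterior probability of the target exactly, in $O(m^{w+2})$ arithmetic operations.

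*Proof.* The circuit $C_G$ has $k=3n+1$ inputs. Each of the $2n$ bits of $y$ depends on at most $d_0$ of them, for a constant $d_0\ge2$. Split these bits into $\ell=\lfloor(w-1)/2\rfloor$ groups of size at most $\beta=\lceil2n/\ell\rceil$.

Apply Theorem 3 to the groups with $Q=2^\beta$, $d=d_0\beta$, $t=1$ and $p=n^{-2}$, and take the target for $b$. For large $w$ and $n\ge w$ we have $d\le k\le\ell d$. Thus $H\le2^d(1+\ell)^{d+1}$. For $n$ large in terms of $w$, the construction therefore has size at most $2^{c_1n\log w/w}$, where $c_1$ depends only on $d_0$. The first property follows from Theorem 3, and the second follows as in Lemma 1.

Put $c=\delta/(2c_1)$. A predictor of size $m^{cw/\log w}$ has size at most $2^{\delta n/2}$. For large $w$, sampling $\rho$ and computing $\mathrm{Enc}$ also take size at most $2^{\delta n/2}$. Their composition is a distinguisher for $G$ of size at most $2^{\delta n}$, so its advantage is $o(1)$. ∎

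### Learning

**Theorem 6.** *Assume that logspace one-way functions exist. There are a reference ranking $\boldsymbol\sigma$, a set $V$, and insertion functions $\Pi_k$ for $k\in\{0,1\}^n$, all of size polynomial in $n$, with the following property. Give an efficient learner polynomially many independent samples of $\boldsymbol\tau|_V$ from $\mathsf{RIM}(\boldsymbol\sigma,\Pi_k)$, for a uniform unknown $k$. Then it outputs a sampling circuit within distance $1/2$ of that law with probability $o(1)$.*

*Proof.* Let $F_k:\{0,1\}^n\to\{0,1\}^n$ be a pseudorandom function from (F1). By (F2) and (F4), the map $(k,r)\mapsto(r,F_k(r))$ has a local randomized encoding $\hat f$. Apply Theorem 3 to $(r,\omega)\mapsto\hat f((k,r),\omega)$ with $t=n$ and $p=1/2$. The key affects only the tables, so $\boldsymbol\sigma$, $V$, $\mathrm{Enc}$ and the law of $\rho$ do not depend on it.

Each sample decodes to $(r,F_k(r))$ for a uniform $r$. Run the learner, draw one output from its circuit, and decode it. If the learner succeeded, then with probability at least $1/2-o(1)$ we obtain a correct pair $(r,F_k(r))$ whose $r$ occurs in no sample. This event can be tested efficiently given $k$.

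Replace $Y$ by $\rho$ in every sample. Then replace each value of $\hat f$ by its simulation from $(r,F_k(r))$. By Theorem 3 and (F4), the probability of the event changes negligibly. The procedure now uses $F_k$ only at the sampled points. By pseudorandomness, it finds the value at a new point with negligible probability. So the learner succeeds with probability $o(1)$. ∎

## Conclusions and Future Work

We determined which assumption makes inference over RIM hard on typical evidence: one-way functions for adaptive comparisons, and logspace one-way functions for fixed comparisons. Under these assumptions, no efficient sampler works for all of RIM, even on data that the model generates. With adaptive comparisons, this remains true for insertion probabilities arbitrarily close to uniform. The lower bounds pass to every family that contains RIM, such as the hierarchical riffle independent models (Huang, Kapoor, and Guestrin 2012).

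The results are asymptotic, and we have not optimized the degrees of the polynomials. They use the freedom to choose $\Pi$, and they make no claim about the Mallows or generalized Mallows models. We leave open whether hardness holds for a model that is almost uniform and questioned non-adaptively, and whether it holds when every $\Pi(i,\cdot)$ is monotone. It would also be interesting to remove the factor $\log w$ from Theorem 5.

## References

Applebaum, B. 2017. Exponentially-hard gap-CSP and local PRG via local hardcore functions. In *FOCS*.

Applebaum, B.; Ishai, Y.; and Kushilevitz, E. 2006a. Cryptography in NC⁰. *SIAM Journal on Computing* 36(4):845–888.

Applebaum, B.; Ishai, Y.; and Kushilevitz, E. 2006b. Computationally private randomizing polynomials and their applications. *Computational Complexity* 15(2):115–162.

Beaver, D. 1991. Efficient multiparty protocols using circuit randomization. In *CRYPTO*.

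Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8(3):225–242.

Bubley, R., and Dyer, M. 1999. Faster random generation of linear extensions. *Discrete Mathematics* 201:81–88.

Doignon, J.-P.; Pekeč, A.; and Regenwetter, M. 2004. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika* 69(1):33–54.

Dyer, M.; Frieze, A.; and Kannan, R. 1991. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* 38(1):1–17.

Goldreich, O. 2000. Candidate one-way functions based on expander graphs. ECCC TR00-090.

Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *Journal of the ACM* 33(4):792–807.

Haitner, I.; Reingold, O.; and Vadhan, S. 2013. Efficiency improvements in constructing pseudorandom generators from one-way functions. *SIAM Journal on Computing* 42(3):1405–1430.

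Håstad, J.; Impagliazzo, R.; Levin, L. A.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28(4):1364–1396.

Huang, J.; Kapoor, A.; and Guestrin, C. 2012. Riffled independence for efficient inference with partial rankings. *JAIR* 44:491–532.

Impagliazzo, R., and Luby, M. 1989. One-way functions are essential for complexity based cryptography. In *FOCS*.

Kearns, M.; Mansour, Y.; Ron, D.; Rubinfeld, R.; Schapire, R. E.; and Sellie, L. 1994. On the learnability of discrete distributions. In *STOC*.

Kenig, B.; Kimelfeld, B.; Ping, H.; and Stoyanovich, J. 2017. Querying probabilistic preferences in databases. In *PODS*.

Kenig, B.; Ilijasić, L.; Ping, H.; Kimelfeld, B.; and Stoyanovich, J. 2018. Probabilistic inference over repeated insertion models. In *AAAI*.

Leake, J.; Lindberg, K.; and Oveis Gharan, S. 2025. Optimal trickle-down theorems for path complexes via C-Lorentzian polynomials with applications to sampling and log-concave sequences. arXiv:2503.01005.

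Lu, T., and Boutilier, C. 2014. Effective sampling and learning for Mallows models with pairwise-preference data. *JMLR* 15(1):3783–3829.

Mallows, C. L. 1957. Non-null ranking models. I. *Biometrika* 44(1–2):114–130.

Ping, H.; Stoyanovich, J.; and Kimelfeld, B. 2020. Supporting hard queries over probabilistic preferences. arXiv:2003.06984.
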